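\documentclass[letterpaper, 10pt, conference]{IEEEtran}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{cleveref}
\allowdisplaybreaks

\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A short proof of almost global attitude stabilization via feedback integrators
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A feedback integrator extends the fully actuated rigid body dynamics from rotations to $3\times 3$ matrices. A theorem of Tejaswi, Sukumar and Banavar states that a PD law with positive scalar gains stabilizes the extended system from almost all initial conditions with attitude near $SO(3)$. Here, a short and elementary proof is given. The polar decomposition turns the closed loop into a cascade with an explicit Lyapunov function. One differential inequality for pairs of trajectories then shows that the undesired equilibria attract only a set of measure zero. Neither height functions nor invariant manifold theorems are needed. The proof covers almost all initial conditions whose attitude matrix has positive determinant.
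\end{abstract}

\section{Introduction}

PD control of the attitude of a rigid body is classically analyzed with the total energy as a Lyapunov function~\cite{koditschek,bullo}. Since no continuous state feedback stabilizes an attitude globally~\cite{bhat}, one asks for convergence from almost all initial conditions. In a digital implementation the computed attitude also drifts away from $SO(3)$. Feedback integrators~\cite{chang_feedback} counter this drift with a term that makes $SO(3)$ attractive among $3\times3$ matrices, and local controllers for the resulting ambient system were designed in \cite{chang2017,chang2018}.

Does the PD law remain almost globally convergent off the manifold? The main theorem of Tejaswi, Sukumar and Banavar~\cite{tsb} states that it does in a neighborhood of the manifold. Their argument combines an attractivity theorem~\cite{chang2018}, a theorem on height functions~\cite{arsie} and the instability of the undesired equilibria~\cite{bayadi}.

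The delicate point is the measure of the set attracted to these equilibria, because they form a surface. The cascade theorem of \cite{welde} assumes hyperbolic equilibria and so does not apply. The usual route for a continuum of equilibria is to linearize, to prove that each trajectory converges to a single point, and to invoke a center-stable manifold theorem. See \cite{markdahl} for an attitude problem with such a continuum, and \cite{panageas,musat} for the last step in the setting of optimization.

In this article we prove the theorem of \cite{tsb} by differentiating two explicit functions. Beyond basic calculus and linear algebra, only the theorems of Lyapunov, LaSalle and Fubini are used. The first function is the classical energy plus a term in the singular values of the attitude matrix. It works because these singular values evolve autonomously, as was observed for the related landing flow of \cite{ablin} in \cite[proof of Proposition 6]{gao}. The second is a Chetaev function~\cite[Theorem 4.3]{khalil} for the difference of two trajectories. This device is familiar from the cone conditions of hyperbolic dynamics and from the two-point Lyapunov functions of \cite{lewowicz}. Our contribution is the choice of the two functions and the resulting proof. The earlier argument is recalled in \cref{sec:earlier} and the new one is given in \cref{sec:main}.

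\subsection*{Notation:}
\begin{itemize}
\item Vectors and matrices carry the inner product $\langle A,B\rangle=\tr(A^TB)$ and its norm $\|\cdot\|$.
\item $GL^+(3)$ is the set of real $3\times3$ matrices with positive determinant, $SO(3)$ the set of rotations, and $\mathcal P$ the set of symmetric positive definite $3\times 3$ matrices.
\item For $v\in\mathbb R^3$, $\hat v$ is the skew-symmetric matrix with $\hat vy=v\times y$, and $\vee$ inverts $v\mapsto\hat v$. We write $A_k=(A-A^T)/2$, so that $\|A_k^\vee\|\le\|A\|$.
\item A subset of a manifold is \emph{null} if it has Lebesgue measure zero in every chart. A smooth map between manifolds of equal dimension sends null sets to null sets.
\end{itemize}

\section{Stabilization of a rigid body using height functions}\label{sec:earlier}

We recall the setting and the argument of \cite{tsb}. The fully actuated rigid body evolves on $\mathcal M=SO(3)\times\mathbb R^3$, which is the zero set of
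\[
\tilde V:GL^+(3)\times\mathbb R^3\to\mathbb R,\quad \tilde V(R,\Omega)=\frac{k_e}{4}\|R^TR-I\|^2,
\]
where $k_e>0$. Its feedback integrator form is
\begin{equation}\label{eq:ambient}
\begin{aligned}
\dot R&=R\hat\Omega-k_eR(R^TR-I),\\
\dot\Omega&=u.
\end{aligned}
\end{equation}
For a target $R_0\in SO(3)$ and $Z=R_0^T(R-R_0)$, the PD law is
\begin{equation}\label{eq:control}
u=-k_pZ_k^\vee-k_d\Omega,\qquad k_p,k_d>0.
\end{equation}
According to \cite[Theorem 3]{tsb}, there is a $c>0$ such that \eqref{eq:control} asymptotically stabilizes $(R_0,0)$ for almost all initial conditions in $\tilde V^{-1}([0,c])$. The range given there is $c<k_e/12$.

That proof takes convergence to $\mathcal M$ from \cite[Theorem 2]{chang2018} and bounds $\Omega$ separately. It then builds a height function with a cross term, which is nonincreasing on $\mathcal M$. The connected components of the zero set of its derivative are identified, and \cite[Theorem 6]{arsie} places each $\omega$-limit set in one of them. Finally, the undesired component is discarded because it is unstable for the dynamics on $\mathcal M$.

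This last step requires a further argument. An unstable equilibrium can attract an open set, as the origin does for $\dot x=x^2$, and $\mathcal M$ is itself null in the ambient space. The proof below includes this step and uses none of the results just listed.

\section{Ambient stability analysis using the polar decomposition}\label{sec:main}

\subsection{Preliminaries}

The only result taken from stability theory is the following textbook statement.

\begin{theorem}[Lyapunov, LaSalle {\cite[Theorems 4.1 and 4.4]{khalil}}]\label{thm:lasalle}
Consider a smooth vector field on an open subset of $\mathbb R^N$, and a smooth function $V\ge0$ on this set with compact sublevel sets and $\dot V\le0$. Then every solution exists for all $t\ge0$ and approaches the largest invariant subset of $\{\dot V=0\}$. If $V$ vanishes at exactly one point, that point is a stable equilibrium.
\end{theorem}

The polar decomposition $(S,Q)\mapsto SQ$ is a diffeomorphism from $\mathcal P\times SO(3)$ onto $GL^+(3)$. Every rotation can be written as $Q=\exp(\theta\hat\xi)=I+\sin\theta\,\hat\xi+(1-\cos\theta)\hat\xi^2$ with $\|\xi\|=1$, and then
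\begin{equation}\label{eq:axis}
Q_k^\vee=\sin\theta\,\xi,\quad QQ_k^\vee=Q_k^\vee,\quad \|\partial Q/\partial\theta\|=\sqrt2 .
\end{equation}
For the half-turn $H=\exp(\pi\hat\xi)$, the projection $\Pi=\xi\xi^T$ and any $w\in\mathbb R^3$, we have (\cref{sec:halfturn})
\begin{equation}\label{eq:halfturn}
H=2\Pi-I,\qquad (H\hat w)_k^\vee=-\Pi w .
\end{equation}

\subsection{Rigid body stabilization}

\begin{theorem}\label{thm:main}
Let $k_e,k_p,k_d>0$ and $R_0\in SO(3)$. Under the control law \eqref{eq:control}, $(R_0,0)$ is an asymptotically stable equilibrium of \eqref{eq:ambient}. It attracts almost all initial conditions in $GL^+(3)\times\mathbb R^3$, and hence almost all in $\tilde V^{-1}([0,c])$ for every $c>0$. It also attracts all initial conditions in $\mathcal M$ outside a null subset of $\mathcal M$.
\end{theorem}

\begin{proof}
Replacing $R$ by $R_0^TR$, we may assume $R_0=I$, so that $Z_k=R_k$. In the coordinates $R=SQ$ the closed loop is
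\begin{equation}\label{eq:cascade}
\begin{aligned}
\dot S&=k_e(S-S^3),\\
\dot Q&=Q\hat\Omega,\\
\dot\Omega&=-k_p(SQ)_k^\vee-k_d\Omega .
\end{aligned}
\end{equation}
Indeed, this vector field is tangent to $\mathcal P\times SO(3)\times\mathbb R^3$, and $\dot SQ+S\dot Q$ agrees with \eqref{eq:ambient} because $RR^TR=S^3Q$. The manifold $\mathcal M$ is the invariant set $\{S=I\}$.

\medskip
\noindent\emph{Step 1: Every trajectory approaches the equilibria.} Let
\[
V=\frac{k_p}{2}\tr(I-Q)+\frac12\|\Omega\|^2+\frac{k_p^2}{k_dk_e}\Phi(S),
\]
where $\Phi(S)=\tr(S-I)-\log\det S$. Since $\Phi$ is the sum of $\sigma-1-\log\sigma$ over the eigenvalues $\sigma$ of $S$, the function $V$ is nonnegative, has compact sublevel sets and vanishes only at $(I,I,0)$. Differentiation (\cref{sec:derivative}) gives
\begin{equation}\label{eq:Vdot}
\dot V\le-\frac{k_d}{2}\|\Omega\|^2-\frac{k_p^2}{2k_d}\|S-I\|^2 .
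\end{equation}
On an invariant subset of $\{\dot V=0\}$ we have $S=I$ and $\Omega=\dot\Omega=0$, so $Q_k^\vee=0$. By \cref{thm:lasalle} and \eqref{eq:axis}, the point $(I,I,0)$ is stable, and every solution approaches one of the two disjoint compact sets
\[
E_1=\{(I,I,0)\},\quad E_2=\{(I,\exp(\pi\hat\xi),0):\|\xi\|=1\}.
\]
As $V=2k_p$ on $E_2$, the neighborhood $\{V<2k_p\}$ is attracted to $E_1$. It remains to show that $E_2$ attracts only a null set.

\medskip
\noindent\emph{Step 2: At most one angle is trapped near $E_2$.} For $0<\epsilon<1$, let $U$ be the compact neighborhood of $E_2$ formed by the points $(S,\exp(\theta\hat\xi),\Omega)$ with $\|\xi\|=1$ and
\[
\|S-I\|\le\epsilon,\quad|\theta-\pi|\le\epsilon,\quad\|\Omega\|\le\epsilon .
\]
Let $T$ be the closed set of points whose forward trajectories stay in $U$. We claim that, if $\epsilon$ is small enough, then \emph{for each $(S,\xi,\Omega)$ at most one $\theta\in[\pi-\epsilon,\pi+\epsilon]$ gives a point of $T$.}

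Suppose that two angles $\theta_1\ne\theta_2$ do. By \eqref{eq:cascade}, the two solutions $(S,Q_i,\Omega_i)$ share the same $S(t)$. Put
\[
D=Q_2-Q_1,\quad z=D_k^\vee,\quad w=\Omega_2-\Omega_1,
\]
and, with $\kappa=1+k_p+k_d$,
\[
F=\kappa\|z\|^2-\|z+w\|^2-\epsilon\|D\|^2 .
\]
At $t=0$ we have $w=0$, while \eqref{eq:axis} and $\cos\epsilon>\frac12$ give
\begin{gather*}
\|z\|=|\sin\theta_2-\sin\theta_1|\ge\tfrac12|\theta_2-\theta_1|,\\
\|D\|\le\sqrt2\,|\theta_2-\theta_1| .
\end{gather*}
Hence $F(0)>0$ if $8\epsilon<k_p+k_d$.

Consider any instant at which $F>0$. Let $C$ denote constants that depend only on $k_p,k_d$, and write $a\approx b$ for $\|a-b\|\le C\sqrt\epsilon\,\|z\|$. From $F>0$ we get $\|w\|\le C\|z\|$ and $\sqrt\epsilon\,\|D\|\le C\|z\|$. Thus any term bounded by $C\epsilon(\|D\|+\|z\|+\|w\|)$ is $\approx0$. Let $H=2\Pi-I$ be the half-turn about the current axis of $Q_1$, so that $\|Q_1-H\|\le\sqrt2\,\epsilon$. Then:
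\begin{itemize}
\item $\dot D=Q_1\hat w+D\hat\Omega_2\approx H\hat w$. Hence $\|\dot D\|\le C\|z\|$, and $\dot z\approx-\Pi w$ by \eqref{eq:halfturn}.
\item $\dot w=-k_p(SD)_k^\vee-k_dw\approx-k_pz-k_dw$.
\item $\Pi z\approx z$. Indeed, by \eqref{eq:axis}, $Q_i$ fixes $(Q_i)_k^\vee$ and $\|(Q_2)_k^\vee\|\le\epsilon$, so that
\[
2(\Pi-I)z\approx(Q_1-I)z=-D\,(Q_2)_k^\vee\approx0 .
\]
\end{itemize}
Using these relations and $\langle z,\Pi w\rangle=\langle\Pi z,w\rangle$, we obtain
\begin{align*}
\tfrac12\dot F&=(k_p+k_d)\langle z,\dot z\rangle-\langle w,\dot z\rangle\\
&\qquad-\langle z+w,\dot w\rangle-\epsilon\langle D,\dot D\rangle\\
&\ge-(k_p+k_d)\langle z,w\rangle+\|\Pi w\|^2\\
&\qquad+\langle z+w,k_pz+k_dw\rangle-C\sqrt\epsilon\,\|z\|^2\\
&=(k_p-C\sqrt\epsilon)\|z\|^2+k_d\|w\|^2+\|\Pi w\|^2 .
\end{align*}
Fix $\epsilon$ so small that also $C\sqrt\epsilon\le k_p/2$. Then
\[
\dot F\ge k_p\|z\|^2\ge\frac{k_p}{\kappa}F\quad\text{whenever }F>0 .
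\]
So $F$ stays positive and grows without bound. This is impossible, since both solutions stay in the compact set $U$, and the claim follows.

\medskip
\noindent\emph{Step 3: $E_2$ attracts a null set.} By the claim and Fubini's theorem, the closed set of parameters $(S,\xi,\Omega,\theta)$ with $|\theta-\pi|\le\epsilon$ that give a point of $T$ is null. The parameter space and the state space both have dimension $12$, so $T$ is null. A trajectory that approaches $E_2$ lies in $T$ at some integer time $m\ge 0$. The time-$m$ map $\phi_m$ of the flow is a diffeomorphism onto an open set. Therefore all such trajectories start in the null set $\bigcup_m\phi_m^{-1}(T)$. The same argument with $S=I$ held fixed, in dimension $6$, gives the statement on $\mathcal M$.
\end{proof}

\begin{remark}
The domain $GL^+(3)\times\mathbb R^3$ cannot be enlarged. For any matrix solution of \eqref{eq:ambient}, Liouville's formula gives $\frac{d}{dt}\det R=-k_e\tr(R^TR-I)\det R$. The sign of $\det R$ is thus constant, and no solution with $\det R(0)\le0$ converges to $(R_0,0)$.
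\end{remark}

\section{Conclusions}

We have given an elementary proof that the PD law with positive scalar gains stabilizes the feedback integrator form of the rigid body from almost every initial condition with $\det R>0$. One Lyapunov function yields boundedness, attraction to the manifold, stability and the location of the limit sets together. A comparison of two trajectories shows that the exceptional set is null, without requiring that they converge to individual equilibria. The polar decomposition enters only the analysis, so the controller is still evaluated directly from the entries of $R$ and $\Omega$.

\begin{thebibliography}{99}

\bibitem{koditschek}
D.~E. Koditschek, ``The application of total energy as a Lyapunov function for mechanical control systems,'' {\em Contemporary Mathematics}, vol.~97, pp.~131--157, 1989.

\bibitem{bullo}
F.~Bullo and A.~D. Lewis, {\em Geometric Control of Mechanical Systems}. Springer, 2004.

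\bibitem{bhat}
S.~P. Bhat and D.~S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' {\em Systems \& Control Letters}, vol.~39, no.~1, pp.~63--70, 2000.

\bibitem{chang_feedback}
D.~E. Chang, F.~Jim{\'e}nez, and M.~Perlmutter, ``Feedback integrators,'' {\em Journal of Nonlinear Science}, vol.~26, no.~6, pp.~1693--1721, 2016.

\bibitem{chang2017}
D.~E. Chang, ``Controller design for systems on manifolds in Euclidean space,'' arXiv:1710.02780, 2017.

\bibitem{chang2018}
D.~E. Chang, ``On controller design for systems on manifolds in Euclidean space,'' {\em International Journal of Robust and Nonlinear Control}, vol.~28, no.~16, pp.~4981--4998, 2018.

\bibitem{tsb}
Tejaswi K.~C., S.~Sukumar, and R.~Banavar, ``Lyapunov-like functions for attitude control via feedback integrators,'' arXiv:1903.09841, 2019.

\bibitem{arsie}
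A.~Arsie and C.~Ebenbauer, ``Locating omega-limit sets using height functions,'' {\em Journal of Differential Equations}, vol.~248, no.~10, pp.~2458--2469, 2010.

\bibitem{bayadi}
R.~Bayadi and R.~N. Banavar, ``Almost global attitude stabilization of a rigid body for both internal and external actuation schemes,'' {\em European Journal of Control}, vol.~20, no.~1, pp.~45--54, 2014.

\bibitem{welde}
J.~Welde, M.~D. Kvalheim, and V.~Kumar, ``A compositional approach to certifying the almost global asymptotic stability of cascade systems,'' arXiv:2303.15535, 2023.

\bibitem{markdahl}
J.~Markdahl, J.~Hoppe, L.~Wang, and X.~Hu, ``A geodesic feedback law to decouple the full and reduced attitude,'' arXiv:1702.05646, 2017.

\bibitem{panageas}
I.~Panageas and G.~Piliouras, ``Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions,'' arXiv:1605.00405, 2016.

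\bibitem{musat}
A.-A. Mu\c{s}at and N.~Boumal, ``A non-autonomous center-stable set theorem for saddle avoidance in optimization,'' arXiv:2603.02782, 2026.

\bibitem{ablin}
P.~Ablin and G.~Peyr\'e, ``Fast and accurate optimization on the orthogonal manifold without retraction,'' in {\em Proceedings of AISTATS}, PMLR vol.~151, pp.~5636--5657, 2022.

\bibitem{gao}
B.~Gao, S.~Vary, P.~Ablin, and P.-A. Absil, ``Optimization flows landing on the Stiefel manifold,'' arXiv:2202.09058, 2022.

\bibitem{khalil}
H.~K. Khalil, {\em Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{lewowicz}
J.~Lewowicz, ``Lyapunov functions and topological stability,'' {\em Journal of Differential Equations}, vol.~38, no.~2, pp.~192--209, 1980.

\end{thebibliography}

\section{Appendix}

\subsection{Calculation at a half-turn}\label{sec:halfturn}
Both identities in \eqref{eq:halfturn} are preserved by rotating the basis, so take $\xi=(0,0,1)^T$. Then $H=\mathrm{diag}(-1,-1,1)=2\Pi-I$ and
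\[
H\hat w=\begin{bmatrix}0&w_3&-w_2\\-w_3&0&w_1\\-w_2&w_1&0\end{bmatrix},\quad
(H\hat w)_k^\vee=\begin{bmatrix}0\\0\\-w_3\end{bmatrix}.
\]

\subsection{Calculation of the derivative of $V$}\label{sec:derivative}
Along \eqref{eq:cascade} we have $\frac{d}{dt}\tr Q=\tr(Q\hat\Omega)=-2\langle Q_k^\vee,\Omega\rangle$ and, since $S$ is positive definite,
\begin{align*}
\dot\Phi=\tr\big((I-S^{-1})\dot S\big)&=-k_e\tr\big((S-I)^2(S+I)\big)\\
&\le-k_e\|S-I\|^2 .
\end{align*}
Therefore
\[
\dot V\le-k_d\|\Omega\|^2-k_p\big\langle((S-I)Q)_k^\vee,\Omega\big\rangle-\frac{k_p^2}{k_d}\|S-I\|^2 .
\]
The middle term is at most
\[
k_p\|S-I\|\,\|\Omega\|\le\frac{k_d}{2}\|\Omega\|^2+\frac{k_p^2}{2k_d}\|S-I\|^2,
\]
which gives \eqref{eq:Vdot}.

\end{document}
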